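# Sharp Convergence Rates for the Component-wise Independence Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

The component-wise independence sampler cycles through $d$ variables, updating each by a Metropolis–Hastings step with a state-independent proposal. Neath and Jones (2009) bounded its distance to stationarity by $(1-\delta\varepsilon^{\lfloor d/2\rfloor})^n$, assuming that the product proposal dominates $\delta$ times the target and that the target's cross-ratio at every cut of the scan order is at least $\varepsilon$. Under the same assumptions we replace $\lfloor d/2\rfloor$ by $1-1/d$, at the cost of a factor polynomial in $d$ in the rate and a prefactor that does not depend on the starting point. We show that $1-1/d$ is the best possible exponent for every $d\ge2$ and $\delta<1$. Keeping the cross-ratio assumption but requiring domination only of the marginals, we obtain the rate $1-\delta\varepsilon/(48d)$. In that larger class the order $\delta\varepsilon/d$ is attained whenever $d\ge3$, $\delta\le1/2$ and $\varepsilon\le2^{-d}$.

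## 1 Introduction

Let $\pi$ be a probability density on $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$, where $d\ge2$, and let $p_i$ be a proposal density on $\mathsf X_i$. Put $p=\prod_ip_i$ and $w=\pi/p$. We assume that $\pi$ and $p$ vanish at the same points. The set where $p>0$ is a product set, so we may discard its complement and take $0<w<\infty$. One iteration of the component-wise independence sampler (CWIS) performs the following steps for $i=1,\dots,d$ in turn.

1. Draw $x_i'\sim p_i$, and let $x'$ be the current state $x$ with $x_i$ replaced by $x_i'$.
2. Move to $x'$ with probability $\min\{1,w(x')/w(x)\}$, and otherwise stay at $x$.

Write $P_i$ for the $i$th update, $P=P_1\cdots P_d$ for the full sweep, and
$$D_n=\sup_x\sup_A|P^n(x,A)-\pi(A)|.$$
The chain is uniformly ergodic if $D_n\le Mt^n$ for some $M<\infty$ and $t<1$. Our subject is the best rate $t$.

For the independence sampler that updates all variables at once, the answer is known: $1-t$ is the essential infimum of $p/\pi$ (Liu, 1996; Mengersen and Tweedie, 1996; Wang, 2020). For the CWIS, Neath and Jones (2009, Theorem 3) proved that
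$$D_n\le\big(1-\delta\varepsilon^{\lfloor d/2\rfloor}\big)^n\tag{1}$$
under two conditions. The first is joint domination,
$$p(x)\ge\delta\pi(x)\quad\text{for all }x.\tag{J}$$
The second bounds the dependence across each cut:
$$\pi(x)\pi(y)\ge\varepsilon\,\pi(x_{\le i},y_{>i})\,\pi(y_{\le i},x_{>i})\quad\text{for all }x,y\text{ and }1\le i<d.\tag{C}$$
Here $0<\delta,\varepsilon\le1$, and the cuts are indexed as in the published version of the result (Johnson, Jones and Neath, 2013, Theorem 4).

Later work has mostly compared component-wise samplers with one another. Jones, Roberts and Rosenthal (2014), Qin and Jones (2022) and Ascolani, Roberts and Zanella (2024) relate Metropolis–Hastings updates to Gibbs updates. Gaitonde and Mossel (2024), Kwon, Jones and Qin (2026) and Kwon (2026) transfer spectral gaps from random to deterministic scans. For Metropolis–Hastings updates, the transfer in Kwon (2026, Theorem 1.2) multiplies the random-scan gap by $1/(8d)$ and by the worst gap of a single conditional update. The latter is of order $\delta\varepsilon^2$ or smaller in the example of Section 3.2. Conditions resembling (C) also underlie the canonical path bounds for random-scan dynamics of Berger et al. (2005) and Bordewich and Kang (2011). To our knowledge, none of this work identifies the correct power of $\varepsilon$ in (1).

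We show that the correct power is $1-1/d$. Under (J) and (C),
$$D_n\le M\Big(1-\frac{\delta\varepsilon^{1-1/d}}{48d^5}\Big)^n,$$
where $M$ depends only on $d,\delta,\varepsilon$. For each $d\ge2$ and $\delta<1$, no smaller power is possible. Thus the exponent in (1) can be lowered in every dimension, including $d=2$ and $d=3$, and the true exponent stays below one as $d$ grows.

We also weaken (J) to a condition on the marginal densities $\pi_i$:
$$p_i(x_i)\ge\delta\pi_i(x_i)\quad\text{for all }i\text{ and }x_i.\tag{M}$$
Integration shows that (J) implies (M) with the same $\delta$. For a product target, the best constant in (J) is the product of the $d$ marginal constants, while the best constant in (M) is their minimum. Under (M) and (C) we obtain the rate $1-\delta\varepsilon/(48d)$. For $d\ge3$, $\delta\le1/2$ and $\varepsilon\le2^{-d}$, the order $\delta\varepsilon/d$ is optimal in all three parameters at once.

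Section 2 contains the upper bounds and the combinatorial lemma that produces the exponent. Section 3 gives the matching examples. Two longer arguments are placed in the appendices.

## 2 Convergence rates under state-independent proposals

### 2.1 Basic technique: low paths in the cube

The states that agree with $x$ in some coordinates and with $y$ in the others form a discrete cube. We look for a path across this cube on which $w$ never becomes too small. Condition (C) controls paths that change the coordinates in a fixed order only up to a full factor $\varepsilon$. The next lemma shows how much is gained by adapting the order to $x$ and $y$.

Let $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, write $S_{\le i}=S\cap[i]$ and $S_{>i}=S\setminus[i]$. A *chain* is a sequence $\emptyset=S_0\subset S_1\subset\cdots\subset S_d=[d]$ with $|S_j|=j$.

**Lemma 1.** *Let $H$ be a real function on the subsets of $[d]$ such that, for all $S,T$ and $i$,*
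$$H(S_{\le i}\cup T_{>i})+H(T_{\le i}\cup S_{>i})\le H(S)+H(T)+1.\tag{2}$$
*Then there is a chain on which $H\le\max\{H(\emptyset),H([d])\}+1-1/d$.*

*Proof.* Call $S$ *high* if $H(S)\ge1$, and call the cube *blocked* if every chain contains a high set. The *prefix chain* adds the elements in increasing order, and the *suffix chain* adds them in decreasing order. We prove the following by induction on $d\ge1$.

*Claim.* Suppose that (2) holds and the cube is blocked. Let $\alpha,\beta\ge0$ satisfy $H(\emptyset)\le\alpha$ and $H([d])\le\beta$. Then the prefix chain and the suffix chain each contain a high set $S$ with
$$(d-|S|)\alpha+|S|\beta\ge1.\tag{3}$$

If $\emptyset$ or $[d]$ is high, that set satisfies (3). This covers $d=1$. Otherwise each of the two chains has a high set of size between $1$ and $d-1$. If $\alpha+\beta\ge1$, any such set satisfies (3), so assume $\alpha+\beta<1$.

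Among the high sets on the two chains, choose one whose size $c$ is nearest to $d/2$. Reversing the order of $[d]$ preserves (2) and exchanges the two chains, so we may assume that this set is $L=[c]$. Put $R=[d]\setminus L$. Applying (2) to $[d]$ and $\emptyset$ at the cut $c$ gives
$$H(R)\le\alpha+\beta+1-H(L)\le\alpha+\beta<1.$$
In particular, $R$ is not high.

At least one of the cubes $\{S:S\subseteq R\}$ and $\{S:S\supseteq R\}$ is blocked, since otherwise we could concatenate two chains without high sets. Both cubes have smaller dimension and inherit (2). Their suffix chains are the lower and upper parts of the original suffix chain.

Suppose the lower cube is blocked. Apply the claim to it with parameters $(\alpha,\alpha+\beta)$. This gives a high suffix of size $u<d-c$ with
$$1\le(d-c-u)\alpha+u(\alpha+\beta)=(d-c)\alpha+u\beta.$$
The choice of $c$ rules out $c<u<d-c$, so $u\le c$. Hence both $L$ and this suffix satisfy (3).

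Suppose the upper cube is blocked. Apply the claim to it with parameters $(\alpha+\beta,\beta)$. This gives a high suffix, of size $u>d-c$ as a subset of $[d]$, with
$$1\le(d-u)(\alpha+\beta)+(u-d+c)\beta=(d-u)\alpha+c\beta.$$
The choice of $c$ rules out $d-c<u<c$, so $u\ge c$. Again both $L$ and this suffix satisfy (3). The claim follows.

To deduce the lemma, let $\theta$ be the minimum over chains of the maximum of $H$ along the chain. The function $H+1-\theta$ satisfies (2), and for this function the cube is blocked. Put $h=\max\{H(\emptyset),H([d])\}$ and apply the claim with $\alpha=\beta=\max\{h+1-\theta,0\}$. It gives $d\alpha\ge1$, so $\theta\le h+1-1/d$. □

### 2.2 Rates in $L^2$

We use the same symbols for densities and the corresponding measures. Condition (C) is unchanged when $\pi$ is replaced by $w$, because the proposal factors cancel. Applying it also to the exchanged pair gives
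$$\varepsilon\le\frac{w(x)w(y)}{w(x_{\le i},y_{>i})\,w(y_{\le i},x_{>i})}\le\frac1\varepsilon,\qquad0\le i\le d.\tag{4}$$
For $T\subseteq[d]$, let $w_T(x_T)$ be the integral of $w$ against $\prod_{j\notin T}p_j$, and write $w_i=w_{\{i\}}$. Then (J) says $w\le1/\delta$, and (M) says $w_i\le1/\delta$ for each $i$. The arguments of this subsection apply to arbitrary probability measures $p_i$, with $\pi=wp$. We will later use them with proposals that have atoms.

Let $\|\cdot\|$ denote the norm of $L^2(\pi)$ or the associated operator norm, and let $\Pi f=\int f\,d\pi$. The operator $P_i$ is self-adjoint, and its Dirichlet form is
$$\mathcal E_i(f)=\langle f,(I-P_i)f\rangle=\frac12\iint\min\{w(x),w(x')\}\,\{f(x)-f(x')\}^2\,p(dx)\,p_i(dx_i').$$
As for any independence sampler, $P_i$ is positive semidefinite. Indeed, its rejection part is multiplication by a nonnegative function, and its acceptance part is positive semidefinite because $\min\{a,b\}=\int_0^\infty1\{a>s\}1\{b>s\}\,ds$. Hence $(I-P_i)^2\le I-P_i\le I-P_i^2$.

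Following Gaitonde and Mossel (2024) and Kwon, Jones and Qin (2026), we track the loss of squared norm during a sweep. Let $f_0=f$, $f_i=P_if_{i-1}$ and $\ell_i=\|f_{i-1}\|^2-\|f_i\|^2$. Then $f_d=P^*f$ and
$$\|f_i-f_{i-1}\|^2\le\mathcal E_i(f_{i-1})\le\ell_i,\qquad\sum_i\ell_i=\|f\|^2-\|P^*f\|^2.\tag{5}$$

**Proposition 1.** *Assume (C). Then $\|P-\Pi\|\le1-\gamma$, where*

*(a) $\gamma=\delta\varepsilon^{1-1/d}/(12d^5)$ under (J);*

*(b) $\gamma=\delta\varepsilon/(12d)$ under (M).*

*Proof.* By (5), it suffices to prove that $\operatorname{Var}_\pi f\le(2\gamma)^{-1}\sum_i\ell_i$. Both parts use canonical paths in the sense of Jerrum and Sinclair (1989).

(a) Fix $x$ and $y$. Let $z^S$ agree with $y$ on $S$ and with $x$ elsewhere. Let $b(S)$ count the indices $i<d$ for which exactly one of $i$ and $i+1$ lies in $S$. Define
$$H(S)=\frac{-\log w(z^S)+b(S)\log d}{\log(d^2/\varepsilon)}.$$
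The penalty $b(S)\log d$ will keep the constant polynomial in $d$. Exchanging the tails of $S$ and $T$ at a cut raises $b(S)+b(T)$ by at most $2$. Together with (4), this shows that $H$ satisfies (2).

Since $b(\emptyset)=b([d])=0$, Lemma 1 provides a chain on which
$$\min\{w(x),w(y)\}\le d^{\,2-b(S)}\varepsilon^{-(1-1/d)}\,w(z^S).$$
Also $w(x)w(y)\le\delta^{-1}\min\{w(x),w(y)\}$ by (J). Apply the Cauchy–Schwarz inequality along the chain, and then enlarge the sum to all edges of the cube. Writing $S'=S\cup\{i\}$, we obtain
$$w(x)w(y)\{f(x)-f(y)\}^2\le\frac{d^3}{\delta\varepsilon^{1-1/d}}\sum_i\sum_{S\not\ni i}\big(d^{-b(S)}+d^{-b(S')}\big)\min\{w(z^S),w(z^{S'})\}\,\{f(z^S)-f(z^{S'})\}^2.$$

Integrate against $p(dx)p(dy)$. The left side gives $2\operatorname{Var}_\pi f$. For each $S$, the product of the last two factors on the right gives $2\mathcal E_i(f)$. Moreover,
$$\sum_{S\subseteq[d]}d^{-b(S)}=2(1+1/d)^{d-1}<6.$$
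Therefore
$$\operatorname{Var}_\pi f\le\frac{6d^3}{\delta\varepsilon^{1-1/d}}\sum_i\mathcal E_i(f).$$
Finally, $\mathcal E_i^{1/2}$ is a seminorm bounded by $\|\cdot\|$, so (5) gives
$$\mathcal E_i(f)^{1/2}\le\mathcal E_i(f_{i-1})^{1/2}+\sum_{j<i}\|f_j-f_{j-1}\|\le\sum_{j\le i}\ell_j^{1/2}.$$
Thus $\sum_i\mathcal E_i(f)\le d^2\sum_j\ell_j$, which proves (a).

(b) Here we use the left-to-right path of Berger et al. (2005), but let the function evolve along it. Let $X,Y\sim\pi$ be independent, and put $Z^i=(Y_{\le i},X_{>i})$. By (4), for $j=i-1$ and $j=i$,
$$w(x)w(y)\le\varepsilon^{-1}w(z^j)\,w(x_{\le j},y_{>j}).$$
Taking $j=i$ and integrating out $(x_{\le i},y_{>i})$ shows that the law of $Z^i$ is at most $\pi/\varepsilon$.

If we integrate out only $(x_{<i},y_{>i})$, the last factor becomes $w_i(y_i)$ for $j=i-1$ and $w_i(x_i)$ for $j=i$. By (M), the density of $(Z^{i-1},Y_i)$ with respect to $p\times p_i$ is therefore at most $(\delta\varepsilon)^{-1}\min\{w(z^{i-1}),w(z^i)\}$. It follows that
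$$E\{f_i(Z^i)-f_{i-1}(Z^{i-1})\}^2\le\frac2\varepsilon\|f_i-f_{i-1}\|^2+\frac4{\delta\varepsilon}\mathcal E_i(f_{i-1})\le\frac{6\ell_i}{\delta\varepsilon}.$$
By independence, telescoping and the Cauchy–Schwarz inequality,
$$\operatorname{Var}_\pi f\le E\{f_d(Y)-f_0(X)\}^2\le\frac{6d}{\delta\varepsilon}\sum_i\ell_i.\qquad\square$$

### 2.3 Uniform convergence

An $L^2$ bound does not by itself control $D_n$. The measure $P^n(x,\cdot)$ generally has a singular part, and $w(x)$ can be arbitrarily small. Under our conditions, passing to a uniform bound costs only a factor of four in $\gamma$. Put
$$\Lambda=\log\frac{2d}{\delta\varepsilon},\qquad M=\exp(C_0\,d\Lambda^2),$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Consider a CWIS with $d\ge2$ components whose target satisfies (C).*

*(a) If (J) holds, then for all $n\ge0$,*
$$D_n\le M\Big(1-\frac{\delta\varepsilon^{1-1/d}}{48d^5}\Big)^n.$$

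*(b) If (M) holds, and in particular if (J) holds, then for all $n\ge0$,*
$$D_n\le M\Big(1-\frac{\delta\varepsilon}{48d}\Big)^n.$$

*Proof.* See Appendix A. □

*Remark* 1. By part (b), $D_n\le\eta$ once
$$n\ge\frac{48d}{\delta\varepsilon}\big\{C_0d\Lambda^2+\log(1/\eta)\big\}.$$
For fixed $\delta$ and $\varepsilon<1$ this is polynomial in $d$, whereas (1) requires exponentially many sweeps. The bound (1) has prefactor one, and it remains better when $\varepsilon$ is close enough to $1$.

*Remark* 2. Neath and Jones derive (1) from the minorization $P(x,\cdot)\ge\delta\varepsilon^{\lfloor d/2\rfloor}\pi$. The exponent in that inequality cannot be improved. To see this, let $p$ be uniform on $[0,1]^d$ and take
$$w(x)\propto\prod_{j\le d/2}\varepsilon^{1\{x_{2j-1}\le s<x_{2j}\}}.$$
Then (C) holds, and (J) holds with $\delta=(1-s)^d$. Start from a point with all coordinates above $s$. On $[0,s]^d$ the next state has density $\varepsilon^{\lfloor d/2\rfloor}$, while $\pi\ge1$ there. So the rates in Theorem 1 cannot be obtained from a one-step minorization by $\pi$.

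## 3 Examples

In all the examples, $\mathsf X_i=[0,1]$ and the proposals are uniform. The marginals of $\pi$ then have no atoms. Hence $D_n$ is at least the probability, from any start, that a given coordinate keeps its initial value for $n$ sweeps.

### 3.1 A rare second mode

**Theorem 2.** *Let $d\ge2$, $0<\delta<1$ and $2d\varepsilon^{1-1/d}\le1$. There is a CWIS satisfying (J) and (C) for which*
$$D_n\ge\big(1-2d\varepsilon^{1-1/d}\big)^n\quad\text{for all }n.$$

*Proof.* Choose $0<s\le\varepsilon$ with $(1-s)^d\ge\delta$. Let $N(x)$ be the number of coordinates of $x$ that are at most $s$, and take
$$w(x)\propto\varepsilon^{N(x)/d}\,\varepsilon^{-1\{N(x)=d\}}.$$
The first factor is a product over coordinates, so it does not affect (C). If both states obtained by exchanging the tails of $x$ and $y$ have $N=d$, then so do $x$ and $y$. Hence an exchange raises the number of states with $N=d$ by at most one, and (C) holds.

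The unnormalized weight is at most $1$, and its integral is at least $(1-s)^d$. So (J) holds.

From a state with $N=d$, each proposal is accepted with probability $s+(1-s)\varepsilon^{1-1/d}\le2\varepsilon^{1-1/d}$. The chain therefore stays put for $n$ sweeps with probability at least $(1-2d\varepsilon^{1-1/d})^n$. □

**Corollary 1.** *Fix $d\ge2$ and $0<\delta<1$. Let $g(\varepsilon)$ be the infimum of $1-\limsup_nD_n^{1/n}$ over all samplers with $d$ components that satisfy (J) and (C). Then*
$$\frac{\delta}{48d^5}\,\varepsilon^{1-1/d}\le g(\varepsilon)\le2d\,\varepsilon^{1-1/d}.$$

*Proof.* Combine Theorems 1(a) and 2. The upper bound is trivial when it exceeds one. □

*Remark* 3. For fixed $d$ and $\varepsilon$, the first power of $\delta$ is also optimal. Let $w=1/\delta$ when $x_1\le\delta/2$, and $w=1/(2-\delta)$ otherwise. Then (J) and (C) hold. From $x_1\le\delta/2$ the first coordinate moves with probability $\delta$, so $D_n\ge(1-\delta)^n$. We do not claim that the product $\delta\varepsilon^{1-1/d}$ is optimal when both parameters tend to zero, or that the factor $d^5$ is optimal.

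### 3.2 A Markov target

Under marginal domination, the factors $\delta$, $\varepsilon$ and $1/d$ are needed simultaneously.

**Theorem 3.** *Let $d\ge3$, $0<\delta\le1/2$ and $0<\varepsilon\le2^{-d}$. There is a CWIS satisfying (M) and (C) for which*
$$D_n\ge\exp(-768\,n\delta\varepsilon/d)\quad\text{for all }n.$$

*Proof.* See Appendix B. □

The target is a Markov chain running outward from a central coordinate. A rare value at one site makes a rare value at the next site likely. Once every site has a rare value, the center has almost no chance to move until one of the two arms has been cleared from its outer end. Attempts to clear an arm begin at a rate of order $\delta\varepsilon$, and each succeeds with probability of order $1/d$.

*Remark* 4. For $d\ge3$ and $\delta\le1/2$, the sharp exponent of $\varepsilon$ is therefore $1$ under (M) and $1-1/d$ under (J). Theorem 3 concerns strong dependence, and it does not determine the best dependence on $d$ when $\varepsilon$ is held fixed.

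## A Proof of Theorem 1

Let $\gamma$ be the constant from the relevant part of Proposition 1, and put $\rho=1-\gamma/4$. We must show that $D_n\le M\rho^n$. In both parts (M) holds and $\gamma\le\delta/(12d)$. Below, $C$ denotes an absolute constant that may change from line to line.

We need two consequences of (4). Integrating over $y$ shows that $w$ is within a factor $\varepsilon$ of the product of its marginals on the two sides of any cut. Integrating out further coordinates and iterating gives, for nonempty $T$,
$$\varepsilon^{|T|-1}\prod_{i\in T}w_i\le w_T\le\varepsilon^{1-|T|}\prod_{i\in T}w_i.\tag{6}$$
Next, apply (4) at the cuts $i-1$ and $i$ in succession, which exchanges only the $i$th coordinates of $x$ and $y$. Integrating out the other coordinates of $y$ gives
$$\varepsilon^2\,\frac{w_i(x_i')}{w_i(x_i)}\le\frac{w(x')}{w(x)}\le\varepsilon^{-2}\,\frac{w_i(x_i')}{w_i(x_i)}\tag{7}$$
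whenever $x$ and $x'$ differ only in coordinate $i$.

**Step 1: a bound from a fixed starting point.** Fix $x^*$ and put $s=(\gamma/(16d))^2$. We compare the chain with a CWIS whose proposals have small atoms at the coordinates of $x^*$. Let $\hat p_i$ be $(1-s)p_i$ plus a point mass $s$ at $x_i^*$. Define
$$\hat p=\prod_i\hat p_i,\qquad Z=\int w\,d\hat p,\qquad\hat\pi=w\hat p/Z.$$
Let $\hat P=\hat P_1\cdots\hat P_d$ be the CWIS with these proposals and this target. Its weight $w/Z$ satisfies (4), and $Z\ge(1-s)^d\ge3/4$.

In part (a), $w/Z\le2/\delta$. In part (b) we have $s\le\delta\varepsilon/(4d)$, and expanding the product measure and using (6) gives
$$\int w\prod_{j\ne i}d\hat p_j\le\sum_{S\not\ni i}s^{|S|}\,w_{S\cup\{i\}}(x_S^*,x_i)\le\frac1\delta\Big(1+\frac s{\delta\varepsilon}\Big)^{d-1}\le\frac{e^{1/4}}\delta.$$
In either case the new sampler satisfies the relevant domination condition with $\delta/2$ in place of $\delta$, and $Z\le e^{1/4}/\delta$. For the rest of this step, norms refer to $L^2(\hat\pi)$. Proposition 1 gives $\|\hat P-\hat\Pi\|\le1-\gamma/2$.

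Write $\hat P_i=(1-s)P_i+sJ_i$, where $J_i$ proposes $x_i^*$ and uses the same acceptance rule. Let $x^{(i)}$ be $x$ with its $i$th coordinate set to $x_i^*$, and let $a(x)=\min\{1,w(x^{(i)})/w(x)\}$. For bounded $h$,
$$\int a(x)^2h(x^{(i)})^2w(x)\,d\hat p\le\int h(x^{(i)})^2w(x^{(i)})\,d\hat p\le\frac1s\int h^2w\,d\hat p.$$
Thus $\|J_i\|\le1+s^{-1/2}$, and
$$\|P_i-\hat P_i\|=\frac s{1-s}\|\hat P_i-J_i\|\le2\sqrt s.$$
Consequently
$$\|P-\hat P\|\le(1+2\sqrt s)^d-1\le4d\sqrt s=\gamma/4.$$
Since $P$ fixes constants, each application of $P$ multiplies the $\hat\pi$-standard deviation of a bounded function by at most $\rho$.

Let $h=P^n1_A$ and $c=\int h\,d\hat\pi$, so that $\|h-c\|\le\rho^n/2$. The measure $\hat\pi$ dominates $(\delta/2)\pi$, and it has mass at least $(\delta/2)s^dw(x^*)$ at $x^*$. These two facts bound $|\int h\,d\pi-c|$ and $|h(x^*)-c|$, respectively. As $\int h\,d\pi=\pi(A)$, we get
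$$|P^n(x^*,A)-\pi(A)|\le\delta^{-1/2}\big\{1+(s^dw(x^*))^{-1/2}\big\}\rho^n.\tag{8}$$

**Step 2: leaving the region where $w$ is small.** Put $m=\lceil2\delta^{-1}\log(8d)\rceil$. We show that, for a suitable $C$,
$$P^m(x,G)\ge\tfrac12\quad\text{for all }x,\qquad\text{where }G=\{w\ge e^{-Cd\Lambda^2}\}.\tag{9}$$

Run $m$ sweeps using independent proposals and independent uniform variables $U$, accepting when $U\le w(x')/w(x)$. Call $-\log w_i(x_i)$ the *level* of a value $x_i$. For coordinate $i$, call $t\le m$ a *record time* if its proposal in sweep $t$ has strictly lower level than all its proposals in sweeps $t+1,\dots,m$. Let $R_i$ be the number of record times. By exchangeability, $t$ is a record time with probability at most $1/(m-t+1)$, so $ER_i\le1+\log m$.

Consider the following three events.

1. Every coordinate receives a proposal of level at most $\log2$.
2. All $md$ uniform variables exceed $1/(8md)$.
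3. $\sum_iR_i\le4d(1+\log m)$.

Since $\int w_i\,dp_i=1$ and $w_i\le1/\delta$, we have $p_i(w_i\ge1/2)\ge\delta/2$. So the first event fails with probability at most $d(1-\delta/2)^m\le1/8$. The second fails with probability at most $1/8$, and the third with probability at most $1/4$. Suppose that all three occur.

Put $K=2\log(1/\varepsilon)$ and $W=K+\log(8md)$. By (7), an accepted proposal raises the level by at most $W$. Also by (7), the level just after any update is at most $K$ plus the level proposed in that update, whether or not the proposal was accepted.

Fix $i$, with record times $t_1<\cdots<t_{R_i}=m$, and let $v_k$ be the level of coordinate $i$ after sweep $t_k$. The proposal at $t_1$ has minimal level among all $m$ proposals, so $v_1\le\log2+K$.

If no proposal for this coordinate is accepted during $(t_k,t_{k+1}]$, then $v_{k+1}=v_k$. Otherwise the first one accepted has level at most $v_k+W$. The proposal at $t_{k+1}$ has minimal level among those after $t_k$, so it obeys the same bound. In either case $v_{k+1}\le v_k+W+K$.

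The final level of coordinate $i$ is therefore at most $\log2+R_i(W+K)$. By the lower bound in (6), the final state $X$ satisfies
$$-\log w(X)\le d\log(2/\varepsilon)+4d(1+\log m)(W+K)\le Cd\Lambda^2.$$
This proves (9).

**Step 3: conclusion.** Since $\log(1/s)\le C\Lambda$, the right side of (8) is at most $M_0\rho^n$ for $x^*\in G$, where $M_0=e^{Cd\Lambda^2}$. By (9) and the Markov property,
$$D_n\le M_0\rho^{n-m}+\tfrac12D_{n-m},\qquad n\ge m.$$
Now $m\gamma\le\{2\log(8d)+1\}/(12d)\le1$, so $\rho^m\ge3/4$. For $n<m$ we thus have $D_n\le1\le4M_0\rho^n$. For $n\ge m$, induction gives
$$D_n\le3M_0\rho^{n-m}\le4M_0\rho^n.$$
Choosing $C_0$ so that $M\ge4M_0$ completes the proof. □

## B Proof of Theorem 3

**The target.** Let $k=\lfloor(d-1)/2\rfloor$, so that $k\ge d/4$. We use $2k+1$ consecutive coordinates. If $d$ is even, the remaining coordinate is independent and uniform, and it plays no role. Call the central coordinate site $0$, and number the sites of each arm $1,\dots,k$ outward. Put
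$$r_0=2\delta,\qquad r_1=\varepsilon r_0,\qquad s_0=\varepsilon r_1,\qquad s_j=2^{j+1}r_1\quad(1\le j\le k).$$
Since $r_0\le1$ and $\varepsilon\le2^{-2k-1}$,
$$s_k\le2^{-k},\qquad2^{k+2}\varepsilon\le1/k,\qquad\varepsilon\le1/(8k).\tag{10}$$

Let $a_j=1\{x_j\le s_j\}$, and say that site $j$ is *on* when $a_j=1$. For $b\in\{0,1\}$, define a density on $[0,1]$ by
$$\psi_{j,b}(x_j)=r_b^{\,1-a_j}/z_{j,b},\qquad z_{j,b}=s_j+r_b(1-s_j).$$
Note that $\max\{s_j,r_b\}\le z_{j,b}\le s_j+r_b$. Under $\pi$, the center has density $\psi_{0,0}$. Given the center, the two arms are independent Markov chains in which site $j$ has conditional density $\psi_{j,a_{j-1}}$.

At most one factor of $\pi$ spans any cut, and its cross-ratios lie between $r_1/r_0=\varepsilon$ and $1/\varepsilon$. So (C) holds. Next, $\pi(a_j=1)\le\pi(a_{j-1}=1)+s_j/r_0$, which gives
$$\pi(a_j=1)\le(s_0+\cdots+s_j)/r_0\le2s_j/r_0=s_j/\delta.$$
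The marginal density of site $j$ is constant on $[0,s_j]$ and on its complement. It is at most $1/\delta$ on the first set, and at most $1/(1-s_j)\le2\le1/\delta$ on the second. So (M) holds.

**A test function.** Start with the center on, and kill the chain when a proposal for the center is accepted. Until then, the vector $a$ of the $2k$ arm indicators is a Markov chain. Each arm update is reversible for $\nu$, the law of $a$ under $\pi$ given that the center is on.

Let $J$ and $J'$ be the lengths of the runs of on sites that begin at site $1$ in the two arms, and put $f=JJ'/k^2$. For $1\le j\le k$,
$$\nu(J=j-1)\le r_1/s_j=2^{-j-1}.$$
Hence $\nu(J=k)\ge1/2$ and $\nu(f^2)\ge1/4$.

For a pair $a,a'$ differing at one site, let $q$ and $q'$ be the probabilities that the update of that site moves $a$ to $a'$ and $a'$ to $a$. Put $c(a,a')=\nu(a)q=\nu(a')q'$.

A flip at site $j$ can change $f$ only if sites $1,\dots,j-1$ of that arm are on. In that case the probability of turning site $j$ on is at most $s_j$. The probability of turning it off is at most the ratio of the two weights. This ratio equals $r_1$ if $j=k$, and for $j<k$ it is at most
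$$r_0z_{j+1,1}/z_{j+1,0}\le s_{j+1}+r_1.$$
By (10), $q,q'\le1/2$ whenever $f(a)\ne f(a')$.

The sum of $c$ over these pairs, for site $j$ of one arm, is at most $\nu(J=j-1)s_j\le r_1$. If $j=k$ or site $j+1$ is off, then $f$ changes by at most $1/k$. For the pairs with site $j+1$ on, the sum of $c$ is at most $r_1s_{j+1}/r_0=2^{j+2}\varepsilon r_1$, and $f$ changes by at most $1$. Summing over unordered pairs in both arms gives
$$\sum c(a,a')\{f(a)-f(a')\}^2\le2\Big(\frac{r_1}k+2^{k+2}\varepsilon r_1\Big)\le\frac{4r_1}k.\tag{11}$$

Where $f>0$, both neighbors of the center are on. The killing probability there is at most
$$s_0+r_0(z_{1,1}/z_{1,0})^2\le26\,\varepsilon r_1\le\min\{1/2,\;4r_1/k\}.\tag{12}$$

**Survival.** We use the logarithmic functional of Donsker and Varadhan (1975), which can be estimated one update at a time. For $u\ge0$ that is positive on $\{f>0\}$, let
$$\Phi(u)=\sum_{a:f(a)>0}\nu(a)f(a)^2\log u(a).$$
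Let $T$ be the operator of an arm update. For a pair $a,a'$ differing at the updated site, write $A=f(a)$ and $B=f(a')$. Pairs with $A=B=0$ do not enter $\Phi$, so assume $A>0$ and put $t=u(a')/u(a)$. The pair contributes
$$\nu(a)A^2\log(1-q+qt)+\nu(a')B^2\log(1-q'+q'/t)\tag{13}$$
to $\Phi(Tu)-\Phi(u)$, where the second term is omitted if $B=0$. We show that (13) is at least $-4c(A-B)^2$, where $c=c(a,a')$.

If $A=B$, concavity of the logarithm bounds (13) below by $cA^2(\log t-\log t)=0$.

If $A\ne B$, then $q,q'\le1/2$, and concavity gives $\log(1-q+qt)\ge2q\log\{(1+t)/2\}$. When $B=0$, (13) is therefore at least $-2cA^2\log2$, which suffices. When $B>0$, put $\lambda=B^2/(A^2+B^2)$. Jensen's inequality and $\log y\le y-1$ give
$$\log\frac{1+t}2\ge\lambda\log t-\lambda\log(2\lambda)-(1-\lambda)\log(2-2\lambda)\ge\lambda\log t-(2\lambda-1)^2.$$
Use this in the first term of (13), and use it with $(1/t,1-\lambda)$ in the second. The multiples of $\log t$ cancel, leaving the lower bound
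$$-2c\,\frac{(A^2-B^2)^2}{A^2+B^2}\ge-4c(A-B)^2.$$

By (11), the arm updates in one sweep lower $\Phi$ by at most $16r_1/k$ in total. The update of the center multiplies $u$ by the survival probability. By (12) and the inequality $\log(1-y)\ge-2y$ for $0\le y\le1/2$, this lowers $\Phi$ by at most $8r_1/k$. All these operations preserve positivity on $\{f>0\}$.

Let $u_n(a)$ be the probability of surviving $n$ sweeps from $a$. It is obtained by applying the operators of $n$ sweeps to the constant function $1$, so $\Phi(u_n)\ge-24nr_1/k$. Since $\nu(f^2)\ge1/4$, some $a$ satisfies
$$u_n(a)\ge\exp(-96nr_1/k)\ge\exp(-768\,n\delta\varepsilon/d).$$
On the event of survival, the center keeps its initial value. Hence $D_n\ge u_n(a)$. □
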